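\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Exact Average Consensus by State Anchoring:\\ A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Deng, Chen, and Larsson recently proved that anchoring each agent to its
initial value yields exact average consensus over noisy links, almost surely.
Their setting has a fixed symmetric mixing matrix with a spectral gap,
martingale difference disturbances with uniformly bounded conditional second
moments, and non-summable mixing and anchoring stepsizes $\alpha[t]$ and
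$\eta[t]$ with $\sum_t\alpha[t]^2$ and $\sum_t\eta[t]^2/\alpha[t]$ finite.
We give a short proof of their full theorem. This includes the statement that,
without the anchor, the agents agree on an unbiased random value, whose variance
is finite and is positive unless the network average of the disturbance
vanishes. After the tail of the noise series is added to the state, each
contracting Laplacian mode becomes a weighted average, and one application of
the Cauchy--Schwarz inequality controls it. No Lyapunov drift inequality or
Robbins--Siegmund lemma is needed, and the stepsizes need not be monotone.
\end{abstract}

\section{INTRODUCTION}

Averaging is a basic primitive of networked estimation and control. Each of $N$
agents holds a number $x_i[0]$, and all of them must learn
$x^*=\frac1N\sum_i x_i[0]$ by exchanging messages with their neighbors. Over
ideal links, the iteration
\begin{equation}
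\mathbf x[t+1]=\mathbf W\mathbf x[t]
\end{equation}
with a suitable mixing matrix $\mathbf W$ solves this problem \cite{XiaoBoyd}.
Over noisy links it fails, because the average of the states performs a random
walk \cite{XiaoBoydKim}.

The traditional remedy comes from stochastic approximation (SA). The mixing step
is damped by a stepsize $\alpha[t]$ of the following kind.

\begin{assumption}\label{as:step}
The sequence $\{\alpha[t]\}_{t\ge0}$ is deterministic and positive, with
\begin{equation}
\sum_{t=0}^\infty\alpha[t]=\infty,\qquad \sum_{t=0}^\infty\alpha[t]^2<\infty .
\end{equation}
\end{assumption}

Damping brings the agents to agreement, but on a value that is correct only in
expectation \cite{HuangManton,KarMoura,LiZhang}. A second line of work feeds the
initial values back into the iteration \cite{Pescosolido,Khatana}. Deng, Chen,
and Larsson \cite{DCL} combine the two mechanisms in a recursion derived from
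two-stepsize decentralized gradient descent \cite{Srivastava}. Their main
theorem states that the anchored recursion converges almost surely to $x^*$,
whereas the damped recursion alone has a random limit.

The proof in \cite{DCL} derives three conditional drift inequalities: one for
the disagreement without anchoring, one for the average with anchoring, and one
for the disagreement with anchoring. The last requires Young's inequality with a
time-varying parameter tuned to a contraction constant. Each inequality is then
passed to a corollary of the Robbins--Siegmund theorem \cite{RobbinsSiegmund}.
A fourth argument, based on the convergence of $L^2$-bounded martingales,
handles the average without anchoring.

We show that this last fact is the only limit theorem from probability that is
needed. Once the noise series is known to converge, the rest of the proof is
deterministic. The error in each contracting mode is bounded by three terms, and
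each term is removed by one hypothesis:
\begin{itemize}
\item the memory of an earlier state, by the divergence of the stepsize sums;
\item the tail of the noise series, by $\sum_t\alpha[t]^2<\infty$;
\item the bias caused by the anchor, by $\sum_t\eta[t]^2/\alpha[t]<\infty$,
where $\eta[t]$ is the anchoring stepsize.
\end{itemize}

The tools are classical. Diagonalizing the mixing dynamics is standard
\cite{XiaoBoyd,XiaoBoydKim}, and absorbing a noise tail into the iterate is the
perturbed-state device of SA \cite{KushnerYin}. The closest argument we know is
that of Karandikar, Rao, and Vidyasagar \cite[Lemma~10]{KRV}. They use the same
averaging weights to treat an input that tends to zero and, by summation by
parts, an input whose weighted series converges. The anchoring input need not be
of either type (Section~\ref{sec:examples}), and we control it by the
Cauchy--Schwarz inequality in those weights. Our contribution is the resulting
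proof. The algorithm and the convergence theorem are due to \cite{DCL}.

\section{Preliminaries on Consensus over Noisy Links}

\subsection{Assumptions on the Network and the Disturbances}

The initial vector $\mathbf x[0]\in\mathbb R^N$ is deterministic, and
$\mathbf x^*=x^*\mathbf 1$. The next two assumptions are those of \cite{DCL}.

\begin{assumption}\label{as:W}
The matrix $\mathbf W$ is symmetric, $\mathbf W\mathbf 1=\mathbf 1$, and the
spectral radius of $\mathbf W-\mathbf 1\mathbf 1^\top/N$ is less than one.
\end{assumption}

Let $\mathbf L=\mathbf I-\mathbf W$. On $\operatorname{span}\{\mathbf 1\}^\perp$,
the matrix $\mathbf W$ coincides with $\mathbf W-\mathbf 1\mathbf 1^\top/N$.
Hence $\mathbf L$ has an orthonormal eigenbasis consisting of the
\emph{consensus mode} $\mathbf 1/\sqrt N$, with eigenvalue $0$, and $N-1$
\emph{disagreement modes}, with positive eigenvalues.

\begin{assumption}\label{as:noise}
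The disturbances $\mathbf e[t]\in\mathbb R^N$, $t\ge1$, are adapted to a
filtration $\{\mathcal F_t\}_{t\ge0}$. There is a constant $\sigma^2<\infty$
such that, almost surely for every $t\ge1$,
\begin{equation}
\mathbb E[\mathbf e[t]\mid\mathcal F_{t-1}]=\mathbf 0,\qquad
\mathbb E[\|\mathbf e[t]\|^2\mid\mathcal F_{t-1}]\le\sigma^2 .
\end{equation}
\end{assumption}

We write $\bar e[t]=\frac1N\mathbf 1^\top\mathbf e[t]$ for the network average
of the disturbance.

\subsection{Consensus with a Diminishing Stepsize}

\begin{definition}
An iteration achieves \emph{almost sure average consensus} (ASAC) if
$\mathbf x[t]\to u\mathbf 1$ almost surely for a random variable $u$ with mean
$x^*$ and finite variance. It achieves \emph{exact ASAC} (E-ASAC) if $u=x^*$.
\end{definition}

The damped iteration, called primal average consensus (PAC) in \cite{DCL}, is
\begin{equation}\label{eq:PAC}
\mathbf x[t+1]=(\mathbf I-\alpha[t]\mathbf L)\mathbf x[t]+\alpha[t]\mathbf e[t+1].
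\end{equation}

\section{THE ANCHORED ITERATION}

Among vectors with equal entries, $\mathbf x^*$ minimizes
$\frac12\|\mathbf x-\mathbf x[0]\|^2$. Adding a gradient step for this objective
to \eqref{eq:PAC} gives the anchor-based average consensus (AAC) algorithm of
\cite{DCL}:
\begin{align}\label{eq:AAC}
\mathbf x[t+1]={}&(\mathbf I-\alpha[t]\mathbf L)\mathbf x[t]
-\eta[t](\mathbf x[t]-\mathbf x[0])\nonumber\\
&+\alpha[t]\mathbf e[t+1].
\end{align}
The deterministic anchoring stepsize is required to satisfy
\begin{equation}\label{eq:eta}
\eta[t]>0,\qquad \sum_{t=0}^\infty\eta[t]=\infty,\qquad
\sum_{t=0}^\infty\frac{\eta[t]^2}{\alpha[t]}<\infty .
\end{equation}
Assumption~\ref{as:step} and \eqref{eq:eta} force $\alpha[t]\to0$ and
$\eta[t]^2=\alpha[t]\cdot\eta[t]^2/\alpha[t]\to0$.

\begin{remark}
In \cite{DCL}, both stepsizes are also assumed to be non-increasing and less
than one, and $\eta[t]$ to be square-summable. We do not use these conditions,
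so Theorem~\ref{th:main} below contains \cite[Theorem~1]{DCL}.
\end{remark}

\section{CONVERGENCE: FROM NOISE TAILS TO WEIGHTED AVERAGES}

\begin{theorem}[Convergence of PAC and AAC]\label{th:main}
Let Assumptions \ref{as:step}--\ref{as:noise} hold.
\begin{enumerate}
\item[(a)] PAC achieves ASAC, with limit
$u=x^*+\sum_{k\ge0}\alpha[k]\bar e[k+1]$. Moreover, $\mathbb E[u]=x^*$ and
\begin{equation}\label{eq:var}
\operatorname{Var}(u)=\sum_{k=0}^\infty\alpha[k]^2\,
\mathbb E\big[\bar e[k+1]^2\big]<\infty .
\end{equation}
Thus $\operatorname{Var}(u)>0$ unless $\bar e[t]=0$ almost surely for all
$t\ge1$.
\item[(b)] If \eqref{eq:eta} also holds, then AAC achieves E-ASAC, that is,
$\mathbf x[t]\to\mathbf x^*$ almost surely.
\end{enumerate}
\end{theorem}

Both parts follow from one identity, which we derive first.

The partial sums of $\sum_k\alpha[k]\mathbf e[k+1]$ form a martingale. Its
increments are orthogonal, so its second moments are at most
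$\sigma^2\sum_k\alpha[k]^2$. A martingale bounded in $L^2$ converges almost
surely and in $L^2$ \cite[Sec.~12.1]{Williams}. Fix a sample path on which the
series converges. On this path,
\begin{equation}
\mathbf R[t]\triangleq\sum_{k=t}^\infty\alpha[k]\mathbf e[k+1]\to\mathbf 0 .
\end{equation}

Regard PAC as \eqref{eq:AAC} with $\eta[t]\equiv0$. Take a vector $\mathbf q$ of
the eigenbasis, with $\mathbf L\mathbf q=\mu\mathbf q$, and set
\begin{equation*}
z[t]=\mathbf q^\top(\mathbf x[t]-\mathbf x^*),\qquad
b[t]=\eta[t]+\mu\alpha[t].
\end{equation*}
Note that $z[0]=0$ for the consensus mode, by the definition of $x^*$. Since
$\mathbf L\mathbf x^*=\mathbf 0$, \eqref{eq:AAC} gives
\begin{equation*}
z[t+1]=(1-b[t])z[t]+\eta[t]z[0]+\alpha[t]\mathbf q^\top\mathbf e[t+1].
\end{equation*}
With $r[t]=\mathbf q^\top\mathbf R[t]$, the last term equals $r[t]-r[t+1]$.
Therefore $y[t]\triangleq z[t]+r[t]$ obeys
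\begin{equation}\label{eq:key}
y[t+1]=(1-b[t])\,y[t]+b[t]\,r[t]+\eta[t]z[0].
\end{equation}
Because $r[t]\to0$, it suffices to find the limit of $y[t]$.

\subsection{Without Anchoring: One Mode Retains the Noise}

The following deterministic lemma serves for both algorithms.

\begin{lemma}\label{le:avg}
Let real sequences satisfy
\begin{equation*}
y[t+1]=(1-b[t])\,y[t]+b[t]\,r[t]+g[t],
\end{equation*}
where $0<b[t]\to0$, $\sum_tb[t]=\infty$, $r[t]\to0$, and
$\sum_tg[t]^2/b[t]<\infty$. Then $y[t]\to0$.
\end{lemma}

\noindent\emph{Proof.}
Take any $T$ such that $b[k]\le1$ for $k\ge T$, and let $t>T$. Put
$p_k=\prod_{j=k}^{t-1}(1-b[j])$, with $p_t=1$, and $w_k=b[k]p_{k+1}$.
Unrolling the recursion gives
\begin{equation*}
y[t]=p_T\,y[T]+\sum_{k=T}^{t-1}w_k\Big(r[k]+\frac{g[k]}{b[k]}\Big).
\end{equation*}
We have $0\le w_k\le b[k]$, and $\sum_{k=T}^{t-1}w_k\le1$ because
$w_k=p_{k+1}-p_k$. By the Cauchy--Schwarz inequality,
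\begin{equation*}
\Big(\sum_{k=T}^{t-1}w_k\frac{g[k]}{b[k]}\Big)^2
\le\sum_{k=T}^{t-1}w_k\frac{g[k]^2}{b[k]^2}
\le\sum_{k\ge T}\frac{g[k]^2}{b[k]} .
\end{equation*}
Consequently,
\begin{equation}\label{eq:three}
|y[t]|\le p_T|y[T]|+\sup_{k\ge T}|r[k]|
+\Big(\sum_{k\ge T}\frac{g[k]^2}{b[k]}\Big)^{1/2}.
\end{equation}
As $t\to\infty$, the first term vanishes, since
$p_T\le\exp(-\sum_{j=T}^{t-1}b[j])$. The other two do not depend on $t$, and
they vanish as $T\to\infty$. \hfill$\blacksquare$

\smallskip
\noindent\emph{Proof of Theorem~\ref{th:main}(a).}
Here $b[t]=\mu\alpha[t]$. For a disagreement mode, Lemma~\ref{le:avg} applies to
\eqref{eq:key} with $g\equiv0$, so $z[t]\to0$. For the consensus mode,
$b\equiv0$ and \eqref{eq:key} says that $y[t]$ is constant, so
$z[t]\to y[0]=r[0]$. Summing over the modes,
\begin{equation*}
\mathbf x[t]\to\mathbf x^*+\tfrac1N\mathbf 1\mathbf 1^\top\mathbf R[0]
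=u\mathbf 1 .
\end{equation*}
The series for $u-x^*$ converges in $L^2$, and its terms are centered and
orthogonal. This gives $\mathbb E[u]=x^*$ and \eqref{eq:var}.
\hfill$\blacksquare$

\subsection{With Anchoring: Every Mode Forgets the Noise}

\noindent\emph{Proof of Theorem~\ref{th:main}(b).}
Now every mode has $\eta[t]\le b[t]\to0$, so $b[t]>0$ and $\sum_tb[t]=\infty$.
Let $g[t]=\eta[t]z[0]$. For the consensus mode, $g\equiv0$. For a disagreement
mode, $b[t]\ge\mu\alpha[t]$ gives
\begin{equation*}
\sum_{t=0}^\infty\frac{g[t]^2}{b[t]}\le
\frac{z[0]^2}{\mu}\sum_{t=0}^\infty\frac{\eta[t]^2}{\alpha[t]}<\infty .
\end{equation*}
Lemma~\ref{le:avg} applied to \eqref{eq:key} yields $z[t]\to0$ in every mode.
Hence $\mathbf x[t]\to\mathbf x^*$. \hfill$\blacksquare$

\subsection{Interpretation through the Stepsize Ratio}

The proof of Theorem~\ref{th:main} is complete. As a by-product,
\eqref{eq:key} also explains what the anchor costs: it steers each mode toward
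$z[0]\eta[t]/b[t]$. When the ratio of the stepsizes converges, this identifies
the limit without the last condition in \eqref{eq:eta}.

\begin{proposition}\label{pr:ratio}
Let Assumptions \ref{as:step}--\ref{as:noise} hold. Suppose that $\eta[t]>0$,
$\sum_t\eta[t]=\infty$, and $\eta[t]/\alpha[t]\to\kappa\in[0,\infty)$. If
$\kappa=0$, then AAC achieves E-ASAC. If $\kappa>0$, then
$\mathbf x[t]\to\kappa(\kappa\mathbf I+\mathbf L)^{-1}\mathbf x[0]$ almost
surely, and this limit is $\mathbf x^*$ only when $\mathbf x[0]=\mathbf x^*$.
\end{proposition}

\noindent\emph{Proof.}
Again $0<b[t]\to0$ and $\sum_tb[t]=\infty$. Set $\theta=\kappa/(\kappa+\mu)$ for
a disagreement mode and $\theta=0$ for the consensus mode. By \eqref{eq:key},
$y[t]-\theta z[0]$ satisfies the recursion of Lemma~\ref{le:avg} with $g\equiv0$
and with $r[t]$ replaced by
\begin{equation*}
r[t]+\big(\eta[t]/b[t]-\theta\big)z[0]\to0 .
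\end{equation*}
So $z[t]\to\theta z[0]$, which settles the case $\kappa=0$. For $\kappa>0$,
summing over the modes gives
$\mathbf x[t]-\mathbf x^*\to
\kappa(\kappa\mathbf I+\mathbf L)^{-1}(\mathbf x[0]-\mathbf x^*)$.
The matrix $\kappa(\kappa\mathbf I+\mathbf L)^{-1}$ is invertible and fixes
$\mathbf x^*$, and both remaining claims follow. \hfill$\blacksquare$

\smallskip
For $\kappa>0$, the limit is an equilibrium of Friedkin--Johnsen type. A
noise-free Friedkin--Johnsen model with diminishing attachment to the initial
values is studied in \cite{Ballotta}.

\section{EXAMPLES}\label{sec:examples}

Two families of stepsizes show that neither Theorem~\ref{th:main}(b) nor
Proposition~\ref{pr:ratio} contains the other. Assumptions \ref{as:W} and
\ref{as:noise} are in force.

First, let $\alpha[t]=(t+2)^{-a}$ and $\eta[t]=(t+2)^{-h}$ with
$\frac12<a\le h\le1$. Condition \eqref{eq:eta} requires $h>(1+a)/2$.
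Proposition~\ref{pr:ratio} gives E-ASAC for every $h>a$, and shows that it fails
at $h=a$ unless the agents agree from the start.

Second, let $c_n=2^{-n^2}$ for $n\ge1$, and divide time into consecutive blocks,
the $n$th of length $1/c_{n+1}$. On block $n$, let $\alpha[t]=c_n$. Let
$\eta[t]=c_n$ at the first step of the block and $\eta[t]=c_{n+1}$ at the other
steps. Both sequences are non-increasing, $\eta[t]\le\alpha[t]<1$, and each
block contributes at least $1$ to $\sum_t\eta[t]$. Block $n$ contributes
$2^{-n^2+2n+1}$ to $\sum_t\alpha[t]^2$ and at most $c_n+2^{-2n-1}$ to
$\sum_t\eta[t]^2/\alpha[t]$. All the stepsize conditions of \cite{DCL} therefore
hold, although $\eta[t]=\alpha[t]$ infinitely often. In a disagreement mode with
$z[0]\ne0$, the ratio $g[t]/b[t]$ does not tend to zero and $\sum_tg[t]$
diverges. The third term of \eqref{eq:three} is what covers this case.

\section{CONCLUSIONS}

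We have reproved the convergence theorem of \cite{DCL} for averaging with a
fixed symmetric mixing matrix under martingale difference disturbances, with
none of its conclusions weakened. The proof consists of the convergence of one
noise series, the change of variable \eqref{eq:key}, and the estimate
\eqref{eq:three}. It also isolates the difference between the two algorithms.
Without the anchor, the consensus mode has zero gain and keeps the whole noise
sum. With the anchor, that mode averages the tails of the sum, and these tend to
zero.

\end{document}
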